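# A short proof of the neural network approximation bound for extreme quantiles from heavy-tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof of the bound of Allouche, Girard and Gobet on the error between an extreme log-quantile and its approximation by an eLU neural network. The setting is non-conditional and heavy-tailed, with a $J$-th order condition whose auxiliary functions are negative powers. As stated, the bound optimizes the weights separately at each quantile level, and it follows from a one-line interpolation. For all sufficiently small anchor levels, we also prove a stronger form: no weight depends on the extreme level, only one depends on the anchor, and the $\mathcal O$ rate becomes an $o$ rate. The proof sums a geometric series and then computes the error exactly. An example shows that the dependence on the anchor cannot be removed. Finally, exact powers are shown to be incompatible with the $J$-th order condition when $J\ge3$, and the result is extended to auxiliary functions that are asymptotically negative powers.

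**Keywords:** Extreme-value theory, regular variation, high-order condition, extreme quantile, neural networks

**MSC:** 62G32, 26A12, 68T07

## 1 Introduction

Flood protection and insurance both call for quantiles lying beyond the range of the data. For heavy tails, the classical approach of Weissman [11] starts from a less extreme quantile, the anchor, and multiplies it by a power of the ratio of the two tail probabilities. The leading bias of this extrapolation is corrected in [8]. General accounts of the underlying theory are [4, 5].

Allouche, Girard and Gobet [1] observed that the bias terms generated by the $J$-th order condition of [10] can be written with exponential linear units (eLU). Their main approximation result [1, Theorem 2] bounds the error of the resulting neural network (NN) at tail probability $\alpha$ by a multiple of $\alpha^{-\bar\rho_J}$, where $\bar\rho_J<0$ is the sum of the higher-order parameters. Related bounds have since been given for conditional tail moments [2] and for exceedances [3]. The only proof of [1, Theorem 2] that we know is the original one. It evaluates iterated integrals by recursion, applies at order $J$ a uniform Potter-type inequality from [7], and tunes the exponent in that inequality with the Lambert function.

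Our first contribution is a proof that needs none of these three steps. The statement itself follows by interpolation (Theorem 1). Since interpolation says nothing about extrapolation, we also prove the bound, for small anchor levels, with weights that do not depend on the extreme level (Theorem 2). The idea is to expand the log-quantile function itself rather than its increments. The error of the natural network is then the difference of two remainders, one at the extreme level and one at the anchor, and a single weight absorbs the second.

Our second contribution concerns the scope of the result. The rate can fail if all weights are held fixed (Proposition 3). Moreover, the assumptions of [1, Theorem 2] can only be met when $J=2$, whereas a slight relaxation is met at every order and gives the same conclusion (Proposition 4).

The analytic ingredients are classical, and we prove all that we use. Summing increments along a geometric progression is a standard device of regular variation, see [4, Chapter 3] and [5, Theorem B.2.2]. Expansions in powers under high-order conditions are due, in greater generality, to Omey and Segers [9, Section 7.2], and our proof of Proposition 4(ii) is close to those of their Propositions 2.6 and 3.4. Absorbing the remainder at the anchor is analogous to the choice of auxiliary function in Drees' inequality [6], [5, Theorem B.2.18].

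Section 2 sets out the framework, Section 3 states the approximation results and Section 4 discusses their assumptions. The proofs are gathered in the Appendix. All references to [1] are to its version of June 24, 2022.

## 2 Extrapolation of extreme quantiles with a neural network

**Heavy tails.** Let $q$ be a quantile function and $U(t)=q(1-1/t)$ for $t>1$. We assume that $U$ is regularly varying with index $\gamma>0$. In terms of the function $h(x):=\log U(e^x)-\gamma x$, defined for large $x$, this means that

$$h(x+s)-h(x)\to0\quad\text{as }x\to\infty,\text{ for every } s>0. \tag{1}$$

**High-order condition.** Fix $J\ge2$ and $\rho_2,\dots,\rho_J<0$, and write $\bar\rho_j=\rho_2+\dots+\rho_j$. The $J$-th order condition requires that, for every $z>0$ and as $t\to\infty$,

$$\log U(tz)-\log U(t)=\gamma\log z+\sum_{j=2}^J A_2(t)\cdots A_j(t)\,R_j(z)+o\big(A_2(t)\cdots A_J(t)\big), \tag{2}$$

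where

$$R_j(z)=\int_1^z z_2^{\rho_2-1}\int_1^{z_2}z_3^{\rho_3-1}\cdots\int_1^{z_{j-1}}z_j^{\rho_j-1}\,\mathrm dz_j\cdots\mathrm dz_2 .$$

In [1, Theorem 2], the auxiliary functions are assumed to be exact powers:

$$A_j(t)=c_jt^{\rho_j},\qquad c_j\neq0,\qquad j=2,\dots,J. \tag{3}$$

Let $\bar c_j=c_2\cdots c_j$. Conditions (2) and (3) imply (1). At the single point $z=e$, they also give

$$h(x+1)-h(x)=\sum_{j=2}^Ja_je^{\bar\rho_jx}+o(e^{\bar\rho_Jx})\quad\text{as }x\to\infty,\qquad a_2\ne0, \tag{4}$$

with $a_j=\bar c_jR_j(e)$. We shall only need (1) and (4), with arbitrary real coefficients $a_j$ such that $a_2\neq0$.

**The network.** The eLU function is $\sigma(v)=e^v-1$ for $v\le0$ and $\sigma(v)=v$ for $v>0$. The NN of [1] is

$$\tilde f_\phi(x_1,x_2)=w_0x_1+\sum_{i=1}^{J(J-1)/2}w_i^{(1)}\Big(\sigma\big(w_i^{(2)}x_1+w_i^{(3)}x_2\big)-\sigma\big(w_i^{(4)}x_2\big)\Big). \tag{5}$$

Its parameter $\phi$ consists of $w_0$ and of the blocks $(w_i^{(1)},\dots,w_i^{(4)})$, and ranges over $\Phi=\mathbb R_+\times(\mathbb R\times\mathbb R_-^3)^{J(J-1)/2}$. Given an anchor level $\delta\in(0,1)$ with $q(1-\delta)>0$ and a level $\alpha\in(0,\delta]$, the quantile $q(1-\alpha)$ is approximated by

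$$\tilde q_\phi(1-\alpha;1-\delta)=q(1-\delta)\exp\tilde f_\phi\big(\log(\delta/\alpha),\log(1/\delta)\big).$$

With $x=\log(1/\delta)$ and $y=\log(1/\alpha)$, the error is

$$E_\phi(\alpha,\delta):=\log q(1-\alpha)-\log\tilde q_\phi(1-\alpha;1-\delta)=\gamma(y-x)+h(y)-h(x)-\tilde f_\phi(y-x,x). \tag{6}$$

## 3 Approximation error of the neural network

We begin with [1, Theorem 2].

**Theorem 1.** *Assume (2) and (3) for some $J\ge2$. Let $\alpha_n\to0$ and $\delta_n/\alpha_n\to\infty$, with $q(1-\delta_n)>0$. Then, for $n$ large enough,*

$$\alpha_n^{\bar\rho_J}\inf_{\phi\in\Phi}|E_\phi(\alpha_n,\delta_n)|\le|\bar c_J|. \tag{7}$$

*In fact, the left-hand side is zero.*

The positivity of $q(1-\delta_n)$ is implicit in [1], where its logarithm is taken. The bound is printed there with $\bar c_J$, and the absolute value is needed when $\bar c_J<0$.

The infimum in (7) vanishes because $\phi$ may depend on the target level $\alpha_n$. For extrapolation, one wants a single network that serves all target levels beyond a given anchor. The next result provides it.

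**Theorem 2.** *Assume (2) and (3) for some $J\geq2$ or, more generally, (1) and (4). Then there are real numbers $b_1,\dots,b_J$, with $b_2\ne0$, such that*

$$h(x)=b_1+\sum_{j=2}^Jb_je^{\bar\rho_jx}+r(x),\qquad r(x)=o(e^{\bar\rho_Jx})\quad\text{as }x\to\infty. \tag{8}$$

*Moreover, there are $\delta_0\in(0,1)$ and parameters $\phi(\delta)\in\Phi$ such that*

$$E_{\phi(\delta)}(\alpha,\delta)=r\big(\log(1/\alpha)\big)\qquad\text{for all }0<\alpha\le\delta\le\delta_0. \tag{9}$$

*In particular,*

$$\alpha^{\bar\rho_J}\sup_{\delta\in[\alpha,\delta_0]}|E_{\phi(\delta)}(\alpha,\delta)|\to0\quad\text{as }\alpha\to0.$$

*The network has $w_0=\gamma$ and at most $2(J-1)$ active neurons. All its weights are independent of $\delta$ except $w_1^{(4)}$, which tends to $\rho_2$ as $\delta\to0$.*

The proof in [1] works in the regime $\delta_n\to0$. In that regime, Theorem 2 gives (7) without interpolation and with $o(1)$ in place of $|\bar c_J|$. It does not require $\delta_n/\alpha_n\to\infty$, and it uses at most $2(J-1)$ of the $J(J-1)$ available neurons.

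## 4 Discussion of the assumptions

The results of this section are not needed for Theorems 1 and 2.

**Fixed weights.** If $w_1^{(4)}$ is replaced by its limit $\rho_2$, the error becomes $r(\log(1/\alpha))-r(\log(1/\delta))$. This is $o(\delta^{-\bar\rho_J})$ as $\delta\to0$, uniformly in $\alpha\le\delta$, so that the rate is governed by the anchor. In general, no fixed network reaches the rate $\alpha^{-\bar\rho_J}$.

**Proposition 3.** *The function*

$$U(t)=t\exp\Big(-\frac1t-\frac1{t(1+\log t)}\Big),\qquad t>1,$$

*is a tail quantile function satisfying (2) and (3) with $J=2$, $\gamma=c_2=1$ and $\rho_2=-1$. For every fixed network of the form (5), with any finite number of blocks,*

$$\liminf_{\delta\to0}\ \frac{\log(1/\delta)}{\delta}\,|E_\phi(\delta^2,\delta)|\ge1 .$$

Here $\alpha^{-\bar\rho_J}=\delta^2$, so the version of (7) with $\phi$ independent of $n$ is false. The example also contradicts the remainder bound in [1, Proposition 1], through which the original proof passes. With $\varepsilon=1/4$, that bound would give a fixed $\phi$ such that $E_\phi(\delta^2,\delta)=\mathcal O(\delta^{7/4})$. The reason is that inequalities of Drees' type hold for a suitably chosen auxiliary function, which need not be an exact power.

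**Auxiliary functions.** Consider the following relaxation of (3):

$$A_j(t)\sim c_jt^{\rho_j}\quad\text{as }t\to\infty,\qquad c_j\ne0,\qquad j=2,\dots,J. \tag{10}$$

**Proposition 4.** *(i) If $J\ge3$, no distribution satisfies both (2) and (3).*

*(ii) Let $J\ge2$. Condition (2) holds with some auxiliary functions satisfying (10) if and only if (8) holds with $b_2,\dots,b_J$ all non-zero. In that case (1) and (4) hold, so that Theorem 2 applies.*

As an example, the Burr distribution has $U(t)=(t^{-\rho}-1)^{-\gamma/\rho}$ with $\rho<0$, and therefore $h(x)=(\gamma/\rho)\sum_{m\ge1}e^{m\rho x}/m$. It satisfies (2) and (10) for every $J$, with $\rho_2=\dots=\rho_J=\rho$.

## 5 Conclusion

In the non-conditional case, and for small anchor levels, the approximation rate of [1] comes from one geometric series and one adjusted weight. The error is then exactly the remainder of the expansion (8) at the target level. Our results concern approximation only. We have not treated the estimation of the weights from data, nor the conditional results [1, Theorems 3 and 4].

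## A Proofs

### A.1 Approximation results

**Lemma 5.** *Let $\rho<0$ and let $g$ be a real function defined near $+\infty$. Suppose that, as $x\to\infty$, $g(x+1)-g(x)=o(e^{\rho x})$ and $g(x+s)-g(x)\to0$ for every $s>0$. Then $g(x)=b+o(e^{\rho x})$ for some constant $b$.*

*Proof.* Let $\varepsilon>0$. For $x$ large enough, $|g(x+m+1)-g(x+m)|\le\varepsilon e^{\rho(x+m)}$ for all $m\in\mathbb N$. Summing over $m$ shows that $b(x):=\lim_{m\to\infty}g(x+m)$ exists and that $|g(x)-b(x)|\le\varepsilon e^{\rho x}/(1-e^\rho)$. The function $b$ is constant, since $b(x+s)-b(x)=\lim_{m\to\infty}\big(g(x+m+s)-g(x+m)\big)=0$. □

**Proof of Theorem 1.** For $n$ large enough, $\alpha_n<\delta_n$. Take all $w_i^{(1)}=0$ and

$$w_0=\frac{\log q(1-\alpha_n)-\log q(1-\delta_n)}{\log(\delta_n/\alpha_n)},$$

which is non-negative because $q$ is non-decreasing. Then $E_\phi(\alpha_n,\delta_n)=0$. □

**Proof of Theorem 2.** Let $b_j=a_j/(e^{\bar\rho_j}-1)$ for $j=2,\dots,J$, and $P(x)=\sum_{j=2}^Jb_je^{\bar\rho_jx}$. Then $P(x+1)-P(x)$ is the sum in (4), and $P(x)\to0$. By (1) and (4), Lemma 5 applies to $h-P$ with $\rho=\bar\rho_J$. This proves (8).

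Since $b_2\ne0$ and $r(x)=o(e^{\rho_2x})$, the quantity

$$w(x):=\rho_2+\frac1x\log\Big(1+\frac{r(x)}{b_2e^{\rho_2x}}\Big)$$

is well defined and negative for all $x$ beyond some $x_0>0$, and it tends to $\rho_2$. By construction,

$$b_2e^{w(x)x}=b_2e^{\rho_2x}+r(x). \tag{11}$$

Let $\delta_0=e^{-x_0}$ and $x=\log(1/\delta)\ge x_0$. Define $\phi(\delta)$ by $w_0=\gamma$ and by the $J-1\le J(J-1)/2$ blocks

$$\big(b_2,\rho_2,\rho_2,w(x)\big),\qquad\big(b_j,\bar\rho_j,\bar\rho_j,\bar\rho_j\big),\quad j=3,\dots,J,$$

any remaining block being $(0,-1,-1,-1)$. For $y=\log(1/\alpha)\ge x$, all arguments of $\sigma$ in $\tilde f_{\phi(\delta)}(y-x,x)$ are negative, so (11) gives

$$\tilde f_{\phi(\delta)}(y-x,x)=\gamma(y-x)+P(y)-P(x)-r(x).$$

Substituting this and $h=b_1+P+r$ into (6) leaves $E_{\phi(\delta)}(\alpha,\delta)=r(y)$, which is (9). Finally, $r(y)=o(e^{\bar\rho_Jy})=o(\alpha^{-\bar\rho_J})$. □

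### A.2 Results on the assumptions

**Proof of Proposition 3.** The function $U$ is continuous and increasing, hence a tail quantile function. With $\gamma=1$, one has $h(x)=-e^{-x}-e^{-x}/(1+x)$. Thus $h(x+s)-h(x)=e^{-x}(1-e^{-s})+o(e^{-x})$ for every real $s$, which is (2) with $A_2(t)=1/t$ and $R_2(z)=1-1/z$.

Fix $\phi$ and take $y=2x$ in (6):

$$E_\phi(\delta^2,\delta)=\frac{e^{-x}}{1+x}+S(x)+\mathcal O(e^{-2x}),$$

where $S$ is a finite linear combination of $x$ and of exponentials $e^{\lambda x}$ with $\lambda\le0$. Either $S$ vanishes identically, or it is asymptotically equivalent to a non-zero multiple of one of these functions. Hence $xe^xS(x)$ tends to $0$ or to $\pm\infty$, and $xe^x|E_\phi(\delta^2,\delta)|$ tends to $1$ or to $+\infty$. □

**Proof of Proposition 4.** We first note that (8) implies, for every $z>0$,

$$\log U(tz)-\log U(t)=\gamma\log z+\sum_{j=2}^Jb_j(z^{\bar\rho_j}-1)\,t^{\bar\rho_j}+o(t^{\bar\rho_J}). \tag{12}$$

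(i) Under (2) and (3), Theorem 2 gives (8) and hence (12). The exponents $\bar\rho_j$ are distinct, so comparing (2) with (12) yields $\bar c_3R_3(z)=b_3(z^{\bar\rho_3}-1)$ for all $z>0$. Since $R_3'(1)=0$, differentiating at $z=1$ gives $b_3=0$. Then $R_3$ vanishes identically, whereas $R_3(z)>0$ for $z>1$.

(ii) Integrate $R_j$ from the inside out, using $\int_1^zu^{p-1}\mathrm du=(z^p-1)/p$ for $p<0$. This gives, as in [1, Lemma 6],

$$R_j(z)=\sum_{\ell=2}^jm_{j\ell}\,(z^{\bar\rho_\ell}-1),\qquad m_{jj}=\prod_{\ell=2}^j\frac1{\rho_\ell+\dots+\rho_j}\ne0. \tag{13}$$

Assume (2) and (10). For $\ell=2,\dots,J$, let

$$\beta_\ell(x)=e^{-\bar\rho_\ell x}\sum_{j=\ell}^Jm_{j\ell}\,A_2(e^x)\cdots A_j(e^x).$$

By (10), $\beta_\ell(x)\to b_\ell:=m_{\ell\ell}\bar c_\ell\ne0$. Let also $\bar\rho_1=0$ and $\beta_1(x)=h(x)-\sum_{\ell=2}^J\beta_\ell(x)e^{\bar\rho_\ell x}$. Condition (2) then reads, for every fixed $s$,

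$$h(x+s)=\sum_{\ell=1}^J\beta_\ell(x)e^{\bar\rho_\ell(x+s)}+o(e^{\bar\rho_Jx}). \tag{14}$$

Fix $u>0$, apply (14) to the pairs $(x+u,s)$ and $(x,u+s)$, and subtract:

$$\sum_{\ell=1}^J\big(\beta_\ell(x+u)-\beta_\ell(x)\big)e^{\bar\rho_\ell(x+u)}\,e^{\bar\rho_\ell s}=o(e^{\bar\rho_Jx}).$$

For $s=0,\dots,J-1$, this is a Vandermonde system with distinct nodes $e^{\bar\rho_\ell}$. Inverting it gives $\beta_\ell(x+u)-\beta_\ell(x)=o(e^{(\bar\rho_J-\bar\rho_\ell)x})$ for every $\ell$. For $\ell<J$, Lemma 5 now yields

$$\beta_\ell(x)=b_\ell+o(e^{(\bar\rho_J-\bar\rho_\ell)x}),$$

which defines $b_1$ when $\ell=1$. For $\ell=J$, the same relation is just $\beta_J(x)\to b_J$. Taking $s=0$ in (14) proves (8).

Conversely, assume (8) with $b_2,\dots,b_J$ non-zero. Inverting the triangular system (13) gives $z^{\bar\rho_\ell}-1=\sum_{j=2}^\ell m'_{\ell j}R_j(z)$ with $m'_{\ell\ell}\ne0$. The coefficient of $R_j(z)$ in (12) is therefore

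$$B_j(t)=\sum_{\ell=j}^Jb_\ell m'_{\ell j}t^{\bar\rho_\ell}\sim b_jm'_{jj}t^{\bar\rho_j}.$$

Hence (2) and (10) hold with $A_2=B_2$ and, for $j\ge3$ and $t$ large, $A_j=B_j/B_{j-1}$.

Finally, (8) with $b_2\neq0$ implies (1), and (4) with $a_j=b_j(e^{\bar\rho_j}-1)$. □
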